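# Classification of the Unconstrained Affine Equilibrium Problems That Satisfy the Weak Coercivity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which scalar affine equilibrium problems $\langle Mx+q,y-x\rangle\ge0$, posed on the whole of a separable real Hilbert space, satisfy the weak coercivity condition used for generalized vector equilibrium problems. For a nonsingular matrix $M$, it holds exactly when $M$ is symmetric positive definite, or nonsymmetric with positive determinant. An analogous parity criterion covers operators satisfying Gårding's inequality and monotone Fredholm operators. For every other bounded operator the condition holds for all $q$, whether or not the problem is solvable. Consequently, the known existence theorems need a stronger condition in infinite dimensions, which we characterize for all Fredholm operators.

**2020 Mathematics Subject Classifications:** 90C33, 47J20, 49J40, 15A63

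**Key Words and Phrases:** Equilibrium problems, coercivity condition, affine variational inequalities, Fredholm operators, congruence

---

## 1. Introduction

Existence theorems for equilibrium problems on unbounded sets rest on coercivity assumptions, and much work has gone into weakening them, see e.g. [2, 4, 7]. A particularly weak one was proposed by Konnov and Dyabilkin [9]. It was carried over to vector bifunctions in [10] and to set-valued bifunctions by Allevi, Konnov and Rocco [1].

Let $X$ be a real Hilbert space and let $\Phi$ be a set-valued bifunction on $X\times X$, with values in a Banach space $Y$ ordered by a solid pointed convex cone $C$. When the feasible set is $X$, condition (G1a) of [1] asks for a continuous convex function $\mu:X\to\mathbb R$ with a nonempty bounded level set, and a number $r$, such that
$$\mu(x)>r\ \Longrightarrow\ \exists z:\quad \mu(z)<\mu(x),\quad \Phi(x,z)\subseteq -C. \tag{1}$$
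In [1] the point $x$ is exempted if $\Phi(x,y)\subseteq-\operatorname{int}C$ for some $y$ with $\mu(y)\le r$. This changes nothing, since such a $y$ serves as $z$.

The strength of the condition lies in the free choice of $\mu$, so it is natural to ask for which problems a suitable $\mu$ exists. For a solvable monotone problem, the distance to a solution will do. Without generalized monotonicity, we know of no answer even for linear problems in $\mathbb R^n$.

We answer the question for the problem of finding $\bar x\in X$ such that

**(AEP)** $\quad\langle F(\bar x),y-\bar x\rangle\ge0,\quad\forall y\in X,$

where $F(x)=Mx+q$ and $M$ is a bounded linear operator. Here $Y=\mathbb R$, $C=\mathbb R_+$ and $\Phi(x,y)=\{\langle F(x),y-x\rangle\}$, and the four coercivity conditions of [1] coincide. We distinguish two readings.

**(G)** *Property (1) holds for some $r$ and some continuous convex $\mu$ having a nonempty bounded level set.*

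**(G⁺)** *Property (1) holds for some $r$ and some continuous convex $\mu$ all of whose level sets are bounded.*

They agree in finite dimensions [12, Corollary 8.7.1]. The first is the hypothesis stated in [1], and the second is the one used in its proofs.

In $\mathbb R^n$, for nonsingular $M$, there turn out to be only two obstructions: $\det M<0$, or $M$ is symmetric and not positive definite. In particular, for $n\ge2$ almost every matrix with positive determinant is coercive in this sense, including matrices arbitrarily close to $-I$ when $n$ is even.

Section 3 characterizes (G⁺) for every Fredholm operator. Section 4 characterizes (G) for every bounded operator on a separable space. It follows that the existence theorems of [1] fail in infinite dimensions unless (G) is read as (G⁺). Section 5 gives examples and an application to set-valued vector problems in $\mathbb R^n$.

The closest earlier result is that of Ernst and Théra [3], who characterized the linear operators for which the variational inequality is solvable on every bounded closed convex set. That is the other main hypothesis of [1, Theorem 3]. Our degree arguments are of the standard kind [4, Chapter 2]. The algebraic step is related to the study of eigenvalues of complex matrices under congruence by Furtado and Johnson [6].

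## 2. Preliminaries

We write $b(x,y)=\langle Mx,y\rangle$, $S=(M+M^*)/2$ and $W_\varrho=\{x:\mu(x)\le\varrho\}$. The operator $M$ is *monotone* if $S\ge0$. A solution of $\mathrm{VI}(F,W)$ is a point $x\in W$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in W$.

Let $\gamma(M)$ be the least point of the essential spectrum of $S$, with $\gamma(M)=+\infty$ in finite dimensions. Every weakly null sequence of unit vectors satisfies $\liminf b(x_k,x_k)\ge\gamma(M)$. The inequality $\gamma(M)>0$ is Gårding's inequality. The inequality $\gamma(M)\ge0$ means that the negative part $S_-$ is compact. In that case $b(x,x)$ is weakly lower semicontinuous on bounded sets, and $\mathrm{VI}(F,W)$ is solvable for every nonempty bounded closed convex $W$, by Ky Fan's lemma [1, Theorem 1].

Conditions (G) and (G⁺) involve only the bifunction. We may therefore translate the variable or pass to an equivalent scalar product. Neither operation affects the Fredholm property or the sign of $\gamma$.

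**Lemma 1.** *Let $\mu$ be continuous and convex. If $\mu$ is bounded above on*
$$E_\mu=\{x:\ 0\in F(x)+\lambda\,\partial\mu(x)\text{ for some }\lambda>0\},$$
*then (1) holds for all large $r$.*

*Proof.* Let $r$ exceed $\inf\mu$ and the bound on $E_\mu$, and suppose that (1) fails at $x$. Then $x$ minimizes $\mu$ on $\{z:\langle F(x),z-x\rangle\le0\}$, so $-tF(x)\in\partial\mu(x)$ for some $t\ge0$. Since $\mu(x)>\inf\mu$, we have $t>0$. Thus $x\in E_\mu$, a contradiction. □

The next statement is the scalar case of the argument in [1, Lemma 2]. It does not require $F$ to be affine.

**Lemma 2.** *If (1) holds and $\varrho>r$, then every solution of $\mathrm{VI}(F,W_\varrho)$ is a zero of $F$.*

*Proof.* A solution $x$ minimizes $\langle F(x),\cdot\rangle$ on $W_\varrho$. The minimum is attained at an interior point, namely at $x$ if $\mu(x)<\varrho$, and at the point $z$ given by (1) otherwise. Hence $F(x)=0$. □

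We denote by $\beta(M)$ the total algebraic multiplicity of the negative eigenvalues of $M$.

**Lemma 3.** *Let $\gamma(M)\ge0$, and let $M$ or $M^*$ have closed range and finite dimensional kernel.*

*(i) $M$ is Fredholm of index $0$, and its spectrum in $]-\infty,0]$ consists of finitely many isolated eigenvalues of finite algebraic multiplicity.*

*(ii) If $T$ has finite rank and both $M$ and $M+T$ are invertible, then*
$$\operatorname{sign}\det(I+M^{-1}T)=(-1)^{\beta(M+T)-\beta(M)}.$$

*Proof.* For $\lambda>0$ the operator $M+S_-+\lambda I$ is strongly monotone, hence invertible. So $M+\lambda I$ is Fredholm of index $0$, and it is invertible for large $\lambda$. Stability of the index and the analytic Fredholm theorem give (i), see [8, IV.5].

The function $\det(I+(M+\lambda I)^{-1}T)$ is meromorphic near $[0,+\infty[$, real on the real axis, and tends to $1$ as $\lambda\to+\infty$. By the Weinstein–Aronszajn formula [8, Theorem IV.6.2], its order at $\lambda$ is the algebraic multiplicity of $-\lambda$ for $M+T$ minus that for $M$. Counting sign changes gives (ii). □

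**Definition 1.** A bounded bilinear form $b$ is *admissible* if there is an equivalent scalar product $a$ such that $b(x,\cdot)+\lambda a(x,\cdot)=0$ with $\lambda>0$ implies $x=0$.

**Lemma 4.** *Let $X=X_1\oplus X_2$ be a topological direct sum with $b(X_1,X_2)=0$. If $b$ is admissible on $X_1$ and on $X_2$, then it is admissible on $X$.*

*Proof.* Let $a$ be the orthogonal sum of the two scalar products, and let $b(x,\cdot)+\lambda a(x,\cdot)=0$ with $x=x_1+x_2$. Testing on $X_2$ gives $x_2=0$. Testing on $X_1$ then gives $x_1=0$. □

## 3. Results for (G⁺)

In this section we compare (G⁺) with the following algebraic property.

**(P)** *$q\in\operatorname{ran}M$, and at least one of the following holds:*

- *(a) $M$ is self-adjoint and monotone;*
- *(b) $M\ne M^*$ and $\beta(M)$ is even;*
- *(c) $\ker M\ne\ker M^*$.*

Sufficiency rests on a fact of linear algebra. Note that the sign of the determinant of a bilinear form does not depend on the basis.

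**Lemma 5.** *A nonsymmetric bilinear form on $\mathbb R^n$ with positive determinant is admissible.*

*Proof.* We use induction on $n\ge2$. Let $\omega\ne0$ be the skew part of $b$.

For $n=2$, diagonalize the symmetric part. The matrix becomes $\begin{pmatrix}s_1&k\\-k&s_2\end{pmatrix}$, with $k\neq0$ and $s_1s_2+k^2>0$. For $a=\operatorname{diag}(\alpha_1,\alpha_2)$, the determinant of $b+\lambda a$ is
$$\alpha_1\alpha_2\lambda^2+(s_1\alpha_2+s_2\alpha_1)\lambda+s_1s_2+k^2,$$
with discriminant $(s_1\alpha_2-s_2\alpha_1)^2-4\alpha_1\alpha_2k^2$. If $s_1s_2\ne0$, take $\alpha_i=|s_i|$. Then the discriminant is negative when $s_1s_2>0$, and the middle coefficient vanishes when $s_1s_2<0$. If, say, $s_1=0$, take $\alpha_2=1$ and $\alpha_1$ small, so that the discriminant is negative. In every case there is no real root.

Now let $n\ge3$. For linear functionals $\ell_1,\dots,\ell_j$, the product $\omega\wedge\ell_1\wedge\dots\wedge\ell_j$ is nonzero exactly when they are independent and $\omega$ does not vanish on their common kernel. Such functionals exist if $n\ge j+2$. The map $u\mapsto b(u,\cdot)$ is bijective, so for $n\ge j+2$ the functionals $\ell_i=b(u_i,\cdot)$ have this property for all $(u_1,\dots,u_j)$ in a dense open set.

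If $b(u,u)>0$ for some $u$, choose $u_1$ in that dense set, for $j=1$, with $b(u_1,u_1)>0$. Put $X_1=\mathbb Ru_1$.

Otherwise $-b$ is monotone and nonsingular, so it has positive determinant. Then $n$ is even and $n\ge4$. Choose $(u_1,u_2)$ in the dense set, for $j=2$, with $\omega(u_1,u_2)\ne0$, and let $X_1$ be their span. On $X_1$ the form is nonsymmetric with semidefinite symmetric part, so its determinant is positive.

In both cases $b$ is admissible and has positive determinant on $X_1$. Hence $X_2=\{y:b(X_1,y)=0\}$ is a complement of $X_1$. On $X_2$ the form is nonsymmetric by construction, and has positive determinant by triangularity. Induction and Lemma 4 finish the proof. □

**Lemma 6.** *If $M$ is Fredholm, $\gamma(M)\ge0$, and (a), (b) or (c) holds, then $b$ is admissible.*

*Proof.* In case (a) the given scalar product works.

*Step 1: (b) holds and $M$ is invertible.* We may assume $\beta(M)\ge2$. Let $E$ be the sum of the root spaces of the negative eigenvalues. With respect to $E\oplus E^\perp$,
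$$M=\begin{pmatrix}M_{11}&M_{12}\\0&M_{22}\end{pmatrix},$$
where $\det M_{11}>0$ and $M_{22}$ has no spectrum in $]-\infty,0]$.

Let $\omega$ be the skew part of $b$. Choose $p_1,p_2\in X$ with $\omega(p_1,p_2)\ne0$ and orthonormal $u_1,u_2\in E$. Set
$$Tx=x+\varepsilon\langle x,u_1\rangle p_1+\varepsilon\langle x,u_2\rangle p_2,\qquad N=T^*MT.$$
The polynomial $\omega(u_1+\varepsilon p_1,u_2+\varepsilon p_2)$ in $\varepsilon$ is not zero. So, for small $\varepsilon\ne0$, $T$ is invertible and $N_{11}$ is nonsymmetric with positive determinant. Moreover $\Sigma=N_{22}-N_{21}N_{11}^{-1}N_{12}$ is close to $M_{22}$, and thus has no negative eigenvalue.

Put $X_1=\{y-N_{11}^{-1}N_{12}y:y\in E^\perp\}$. Then $\langle NX_1,E\rangle=0$, and on $X_1$ the form of $N$ is isomorphic to that of $\Sigma$. By Lemmas 5 and 4 the form of $N$ is admissible, and hence so is $b$.

*Step 2: (b) holds and $\ker M=\ker M^*$.* Then $M$ is the orthogonal sum of $0$ and an operator covered by Step 1.

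*Step 3: (c) holds.* The spaces $R=\ker M$ and $R'=\ker M^*$ have the same finite dimension, so they have a common closed complement $Z$. The compression $M_Z$ is Fredholm of index $0$ with $\gamma(M_Z)\geq0$. It is injective: if $z\in Z$ and $b(z,Z)=0$, then also $b(z,R')=0$, so $z\in R\cap Z$. Thus $M_Z$ is invertible.

Take $e\in R\setminus R'$. The nonzero vector $M^*e$ is orthogonal to $R$, so its orthogonal projection $\ell$ on $Z$ is nonzero. For $t\in Z$, the space $Z_t=\{z+\langle t,z\rangle e:z\in Z\}$ is a closed complement of $R$. On $Z_t$ the form $b$ is isomorphic to the form of
$$M_tz=M_Zz+\langle\ell,z\rangle t,\qquad z\in Z.$$
The determinant in Lemma 3(ii) is $1+\langle\ell,M_Z^{-1}t\rangle$. Hence, for all $t$ in an open half-space, $M_t$ is invertible and $\beta(M_t)$ is even.

If $\dim Z=1$, such an $M_t$ is positive. If $\dim Z\ge2$, the affine function $t\mapsto M_t-M_t^*$ is not constant, so we can take $M_t$ nonsymmetric and apply Step 1. Since $b(R,X)=0$, Lemma 4 concludes. □

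For necessity we only use the following property.

**(B)** *Every point of $X$ is interior to a bounded closed convex set $W$ such that all solutions of $\mathrm{VI}(F,W)$ are zeros of $F$.*

**Lemma 7.** *If $M$ is Fredholm, $\gamma(M)\ge0$ and (B) holds, then (P) holds.*

*Proof.* Each $\mathrm{VI}(F,W)$ is solvable, so $F$ has a zero. After a translation, $q=0$. Fix $W$ as in (B) with $0\in\operatorname{int}W$, and suppose that (a), (b) and (c) all fail.

If $M$ is self-adjoint, it is not monotone. Then $b(x,x)$ attains a negative minimum on $W$. A minimizer solves $\mathrm{VI}(M,W)$ and is not a zero of $M$, a contradiction.

Otherwise $\beta(M)$ is odd and $L=\ker M=\ker M^*$. A solution on the orthogonal projection of $W$ onto $L^\perp$ lifts to a solution on $W$. Passing to $L^\perp$, we may therefore assume that $M$ is invertible and that $0$ is the only solution of $\mathrm{VI}(M,W)$.

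For small $\varepsilon>0$, the operator $M_\varepsilon=M+\varepsilon I$ is invertible and $\beta(M_\varepsilon)=\beta(M)$. We claim that, for small $\varepsilon$, also $\mathrm{VI}(M_\varepsilon,W)$ has only the solution $0$. Otherwise take nonzero solutions $x_k$ with $\varepsilon_k\to0$ and $x_k\rightharpoonup x$. By weak lower semicontinuity, $x$ solves $\mathrm{VI}(M,W)$, so $x=0$. Testing with a ball of radius $\delta$ about $0$ contained in $W$ gives
$$\delta\|M_{\varepsilon_k}x_k\|\le-\langle M_{\varepsilon_k}x_k,x_k\rangle .$$
The right side has nonpositive upper limit, so $x_k\to0$ in norm. For large $k$ the point $x_k$ is then interior to $W$, so $M_{\varepsilon_k}x_k=0$, a contradiction.

Fix such an $\varepsilon$. Let $\pi$ be the spectral projection of $S$ for $]-\infty,-\varepsilon/2[$, let $H$ be its finite dimensional range, and let $c=\|M\|$. Then $N=M_\varepsilon+c\pi$ is strongly monotone. By the Lions–Stampacchia theorem [11], for $y\in H$ the problem $\mathrm{VI}(N\,\cdot-cy,W)$ has a unique solution $x(y)$, continuous in $y$.

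The map $y\mapsto\pi x(y)$ is bounded, so $y-\pi x(y)$ has Brouwer degree $1$ on large balls of $H$. If $y=\pi x(y)$, then $x(y)$ solves $\mathrm{VI}(M_\varepsilon,W)$, so $y=0$. Near $0$ we have $x(y)=cN^{-1}y$. By Lemma 3(ii),
$$1=\operatorname{sign}\det(I-cN^{-1}\pi)=(-1)^{\beta(M_\varepsilon)-\beta(N)}=-1,$$
a contradiction. □

**Theorem 1.** *Let $M$ be a Fredholm operator with $\gamma(M)\ge0$, for instance any square matrix. Then (G⁺) holds if and only if (P) holds. In that case $\mu$ can be taken to be the squared distance to a solution in an equivalent Hilbert norm.*

*Proof.* By Lemma 2, (G⁺) implies (B), and Lemma 7 gives (P). Conversely, let $F(x_0)=0$ and let $a$ be given by Lemma 6. For $\mu(x)=a(x-x_0,x-x_0)$ we have $E_\mu=\{x_0\}$, and Lemma 1 applies. □

When $\gamma(M)<0$, the condition carries no information.

**Theorem 2.** *If $M$ is any bounded operator with $\gamma(M)<0$, then (G⁺) holds for every $q$.*

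*Proof.* The form $b(x,x)$ is uniformly negative on an infinite dimensional closed subspace. In it, choose inductively $e_1,e_2,\dots$ with $b(e_j,e_k)=-\delta_{jk}$ for all $j,k$. On their closed span $Z$, the form $-b$ is an equivalent scalar product. Hence $X=U\oplus Z$, where $U=\{y:b(y,Z)=0\}$.

Translate by a vector of $Z$ so that $\langle q,Z\rangle=0$. Then change the scalar product so that $U\perp Z$ and it equals $-b$ on $Z$. The $Z$-component of $F(y+z)$ is now $-z$.

Identify $Z$ with $L^2(1,3)$ and put
$$|z|^2=\int_1^3 s\,z(s)^2ds,\qquad c(s)=(s-1)(3-s)e^{-ks},\qquad n(\sigma)^2=\int_1^3\frac{s\,c(s)^2}{(s-\sigma)^2}\,ds .$$
The function $n$ is finite and increasing on $[0,1]$, and finite and decreasing on $[3,+\infty[$. Moreover,
$$n(0)^2-n(3)^2=\int_1^3(s-1)^2e^{-2ks}\,\frac{9-6s}{s}\,ds,$$
which is positive for large $k$. Fix such a $k$, let $\kappa=n(3)$, and set
$$\varphi(z)=\kappa|z|+\tfrac12|z|^2+\langle c,z\rangle .$$

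Suppose that $z\in\lambda\partial\varphi(z)$ with $\lambda>0$. The norm of $c$ dual to $|\cdot|$ is $n(0)>\kappa$, so $0\notin\partial\varphi(0)$ and $t=|z|>0$. With $\sigma=t/(\lambda(\kappa+t))$, the inclusion reads
$$(\sigma-s)z(s)=\lambda\sigma c(s).$$
Since $z\in L^2$ and $c>0$ on $]1,3[$, we have $\sigma\notin\,]1,3[$. Taking norms gives $n(\sigma)=\kappa+t>n(3)$, so $\sigma\le1$. Consequently
$$\|z\|\le t\le n(1),\qquad \lambda=\frac{t}{\sigma n(\sigma)}\ge\lambda_0:=\frac{n(0)-\kappa}{n(1)}>0 .$$

Now let
$$\mu(y+z)=\frac{\|M\|+1}{2\lambda_0}\,\|y\|^2+\varphi(z).$$
This function has bounded level sets and is bounded on bounded sets. If $y+z\in E_\mu$, the estimates above apply to $z$ and $\lambda$. The $U$-component of the inclusion then gives $\|y\|\le\|M\|n(1)+\|q\|$. Lemma 1 concludes. □

**Remark 1.** Theorem 2 includes unsolvable problems. This does not conflict with [1], because for $\gamma(M)<0$ solvability on bounded sets fails in general [3]. Theorems 1 and 2 decide (G⁺) for all Fredholm operators. We do not characterize (G⁺) for non-Fredholm operators with $\gamma(M)=0$.

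## 4. Results for (G)

We now turn to the condition as stated in [1]. Let $\mathcal A$ be the class of operators that satisfy $\gamma(M)>0$, or are monotone and Fredholm. All of them are Fredholm with $\gamma(M)\ge0$.

**Lemma 8.** *If $M\in\mathcal A$ and (G) holds, then (B) holds.*

*Proof.* By translation it suffices to treat the point $0$. Take $\varrho>\max\{r,\mu(0)\}$ and a closed ball $B_\delta\subseteq W_\varrho$ about $0$. All nonempty level sets of $\mu$ have the same recession cone, so $W_\varrho$ contains no half-line. We claim that the set
$$D=\{x\in W_\varrho:\ \delta\|F(x)\|+\langle F(x),x\rangle\le0\}$$
is bounded.

Otherwise take $x_k\in D$ with $\|x_k\|\to\infty$ and $d_k=x_k/\|x_k\|\rightharpoonup d$. Then $\mathbb R_+d\subseteq W_\varrho$, so $d=0$. We have $\limsup b(d_k,d_k)\le0$, which is impossible if $\gamma(M)>0$. If $M$ is monotone, then $\delta\|F(x_k)\|\le-\langle q,x_k\rangle$, so $Md_k\to0$. This is impossible for a Fredholm operator.

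Choose $R>\delta$ with $D\subseteq\operatorname{int}B_R$, and put $W=W_\varrho\cap B_R$. Testing with $B_\delta$ shows that each solution of $\mathrm{VI}(F,W)$ lies in $D$. Being interior to $B_R$, it solves $\mathrm{VI}(F,W_\varrho)$, and Lemma 2 applies. □

The next construction is a variant of von Neumann's theorem on operator ranges with trivial intersection, see [5].

**Lemma 9.** *If $X$ is separable, $\gamma(M)\ge0$ and $M$ is not Fredholm, then (G) holds for every $q$.*

*Proof.* By Lemma 3 there is an orthonormal sequence with $M^*v_k\to0$. Passing to a subsequence, we get
$$|\langle F(x),v_k\rangle|\le(1+\|x\|)4^{-k},\qquad\forall x\in X,\ \forall k.$$

Let $(d_j)$ be a dense sequence whose terms are each orthogonal to all but finitely many $v_k$. Partition $\mathbb N$ into infinite sets $I_j$ and put $g_j=d_j+\sum_{k\in I_j}2^{-k}v_k$. Since $g_j-d_j\to0$, the sequence $(g_j)$ is dense. Choose $c_j>0$ with $c_j\|g_j\|\le2^{-j}$ and $c_j|\langle d_j,v_k\rangle|\le2^{-j}4^{-k}$ for all $k$. Set
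$$\mu(x)=\tfrac12\sum_jc_j^2\langle g_j,x\rangle^2 .$$
Then $W_0=\{0\}$. If $x\ne0$, take $j$ with $\langle g_j,x\rangle\ne0$. For $k\in I_j$,
$$\langle\nabla\mu(x),v_k\rangle=c_j^2\langle g_j,x\rangle2^{-k}+O(4^{-k}).$$
Hence $x\notin E_\mu$, and Lemma 1 applies. □

**Lemma 10.** *If $M$ is Fredholm and not monotone, and $\gamma(M)=0$, then (G) holds for every $q$.*

*Proof. Step 1: a model block.* Take an orthonormal sequence with $Sx_k\to0$. Since $M$ is Fredholm, we may assume that $\|Mx_k\|\to\kappa>0$. The unit vectors $y_k=Mx_k/\|Mx_k\|$ are weakly null, and we may assume that $b(y_k,y_k)\to s\ge0$. Furthermore,
$$\langle x_k,y_k\rangle\to0,\quad b(x_k,x_k)\to0,\quad b(x_k,y_k)\to\kappa,\quad b(y_k,x_k)\to-\kappa .$$
Projecting and orthonormalizing, we see that every closed subspace of finite codimension contains orthonormal pairs on which the compression of $M$ is arbitrarily close to
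$$J=\begin{pmatrix}0&-\kappa\\ \kappa&s\end{pmatrix}.$$

Fix $a_n>0$ with $\sum_n2\kappa\sqrt{a_n}\le1/2$, and let $\Lambda_n=\operatorname{diag}(a_n,1)$. For a $2\times2$ matrix $J_n$, $t\in\mathbb R$ and $\lambda>0$, consider the system
$$(J_n+\lambda\Lambda_n)\binom uw=\lambda a_nt\binom10. \tag{2}$$
If $J_n=J$, its unique solution satisfies $\lambda a_n(t-u)=\theta_nt$, where, with $\Delta=\kappa^2/(s+\lambda)$,
$$0\le\theta_n=\frac{\lambda a_n\Delta}{\lambda a_n+\Delta}\le\min\{\lambda a_n,\kappa^2/\lambda\}\le\kappa\sqrt{a_n}.$$

For fixed $n$, the quantity $(1+\lambda)\|(J+\lambda\Lambda_n)^{-1}\|$ is bounded on $\lambda\ge0$. So the solution of (2) depends continuously on $J_n$ near $J$, uniformly in $\lambda$. Also, $\lambda a_n(t-u)$ is the first entry of $J_n(u,w)^T$. Hence, for $J_n$ close enough to $J$, system (2) is uniquely solvable and $|\theta_n|\le2\kappa\sqrt{a_n}$ for all $\lambda>0$. We may also require that $\|J_n^{-1}\|\le2\|J^{-1}\|$ and that $J_n$ have no negative eigenvalue.

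*Step 2: a decomposition.* If $q\notin\operatorname{ran}M$, choose $v\in\ker M^*$ with $\langle q,v\rangle=1$, so that $\langle F(x),v\rangle=1$ for all $x$. Otherwise translate so that $q=0$, and put $v=0$. Choose $e_0$ with $b(e_0,e_0)=-1$ and $b(v,e_0)\ge0$.

Choose successively planes $V_*,V_1,V_2,\dots$. Each is taken orthogonal to $Mv$, to $e_0$ and the earlier planes, and to their images under $M$ and $M^*$. We require that $b$ be nonsymmetric on $V_*$, and that the compression to $V_n$, in an orthonormal basis $e_n,f_n$, be a matrix $J_n$ as in Step 1.

Let $Z_0$ be the closed span of $V_1,V_2,\dots$, and let $Z=\mathbb Re_0\oplus Z_0$. The compression of $M$ to $Z$ is block diagonal and invertible. Thus $X=U\oplus Z$, where $U=\{y:b(y,Z)=0\}\supseteq V_*$, and after a translation $\langle q,Z\rangle=0$. Write
$$x=y+te_0+\sum_n(u_ne_n+w_nf_n),\quad y\in U,\qquad Q(x)=\tfrac12\sum_n\bigl(a_n(u_n-t)^2+w_n^2\bigr).$$
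Since $(u_n)\in\ell^2$, the continuous quadratic form $Q$ vanishes only on $U$.

Let $\mu(x)=\nu(y)+h(t)+Q(x)$, where $\nu$ is continuous and convex and $h$ is convex and differentiable. Suppose that $0\in F(x)+\lambda\partial\mu(x)$ with $\lambda>0$. Testing with $e_n$ and $f_n$ gives (2) for $(u_n,w_n)$. Testing with $e_0$ then gives
$$(1-\theta)t=\lambda h'(t),\qquad \theta=\sum_n\theta_n,\qquad|\theta|\le1/2. \tag{3}$$

*Step 3: the case $q=0$.* Suppose first that $b$ is admissible on $U$, with scalar product $a$. Take $\nu(y)=a(y,y)$ and $h=0$. By (3) and (2), a point of $E_\mu$ has no $Z$-component, and admissibility gives $y=0$. Thus $E_\mu=W_0=\{0\}$, and (G) holds.

Suppose instead that $b$ is not admissible on $U$. The compression $M_U$ is nonsymmetric with $\gamma(M_U)\ge0$, and it is Fredholm by triangularity. By Lemma 6, $\beta(M_U)$ is odd. On $U_0=U\oplus\mathbb Re_0$, use the scalar product that makes $e_0$ a unit vector orthogonal to $U$. The operator of $b$ on $U_0$ is then triangular with diagonal blocks $M_U$ and $-1$, so it satisfies (b). Hence $b$ is admissible on $U_0$. It is also admissible on $Z_0$, and $b(U_0,Z_0)=0$. By Lemma 4 it is admissible on $X$, and (G⁺) holds as in Theorem 1.

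*Step 4: the case $q\notin\operatorname{ran}M$.* We have $v=v_U+\tau e_0$, with $v_U\in U$ and $\tau=-b(v,e_0)\le0$. Take
$$\nu(y)=\frac{\|y\|}{1+\|v_U\|},\qquad h(t)=\max\{1-t,0\}^2 .$$
If $x\in E_\mu$, then (3) forces $t<0$ and
$$\lambda=\frac{(1-\theta)|t|}{2(1+|t|)}<1 .$$
Since $\langle F(x),e_0\rangle=-t$, we get $\langle F(x),v_U\rangle=1+\tau t\ge1$. On the other hand, $|\langle\xi,v_U\rangle|<1$ for every $\xi\in\partial\mu(x)$. This is a contradiction, so $E_\mu=\emptyset$.

It remains to produce a bounded level set. The function $p(x)=\nu(y)+Q(x)^{1/2}$ is a continuous norm, and $p\le\mu+1$. Let $\tilde\mu=\max\{p/2,\mu-1\}$. Then $\{\tilde\mu\le0\}=\{0\}$. Moreover, $\tilde\mu\le2$ where $\mu\le3$, and $\tilde\mu=\mu-1$ on the open set where $\mu>3$. So $\tilde\mu\le2$ on $E_{\tilde\mu}$, and Lemma 1 applies. □

**Theorem 3.** *Let $X$ be a separable real Hilbert space and let $M$ be a bounded linear operator on $X$.*

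*(i) If $M\in\mathcal A$, then (G), (G⁺) and (P) are equivalent.*

*(ii) If $M\notin\mathcal A$, then (G) holds for every $q$.*

*Proof.* Part (i) follows from Lemmas 8 and 7 and Theorem 1. In part (ii), either $\gamma(M)<0$ and Theorem 2 applies, or $\gamma(M)=0$ and Lemma 9 or Lemma 10 applies. □

**Corollary 1.** *In a separable space, (G) implies the solvability of (AEP) for every $q$ if and only if $M\in\mathcal A$ or $M$ is onto.*

## 5. Applications and Examples

For a nonsingular matrix, $(-1)^{\beta(M)}$ is the sign of the determinant. Theorem 3 therefore takes the following form.

**Corollary 2.** *Let $X=\mathbb R^n$ and let $M$ be nonsingular. Then (G) holds if and only if $M$ is symmetric positive definite, or $M$ is nonsymmetric and $\det M>0$.*

The nonsymmetric case persists under lower order perturbations, which may be nonlinear, vector-valued and set-valued.

**Theorem 4.** *Let $X=\mathbb R^n$, $Y\neq\{0\}$ and $e\in\operatorname{int}C$, and let $M$ be nonsingular and nonsymmetric. Let $\Phi(x,y)=\{L(y-x):L\in\mathcal F(x)\}$, where $\mathcal F(x)$ is a nonempty set of linear maps from $X$ to $Y$ and*
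$$\sup_{L\in\mathcal F(x)}\|L-\langle Mx,\cdot\rangle e\|=o(\|x\|)\quad\text{as }\|x\|\to\infty .$$
*If $\det M>0$, then (G1a) holds. If $\mathcal F$ has a continuous selection, the converse is also true.*

*Proof.* Let $\det M>0$. By Lemma 5 there is a symmetric positive definite $A$ such that $M+\lambda A$ is nonsingular for all $\lambda\ge0$. By compactness, the segment $[Mx,Ax]$ is at distance at least $\eta\|x\|$ from $0$, for some $\eta>0$ independent of $x$. So for $x\neq0$ there is a unit vector $d$ with
$$\langle Mx,d\rangle\le-\eta\|x\|,\qquad\langle Ax,d\rangle\le-\eta\|x\|.$$
For large $x$ we get $Ld=\langle Mx,d\rangle(e+o(1))\in-C$, uniformly in $L\in\mathcal F(x)$. Thus (1) holds with $\mu(x)=\langle Ax,x\rangle$ and $z=x+td$ for small $t>0$.

Conversely, let $L(\cdot)$ be a continuous selection. Take $\ell\in Y^*$ nonnegative on $C$ with $\ell(e)=1$. The continuous map $f(x)=L(x)^*\ell=Mx+o(\|x\|)$ satisfies the scalar form of (1). Its zeros form a compact set, which lies in $\operatorname{int}W_\varrho$ for some $\varrho>r$.

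Let $\pi$ be the metric projection onto the bounded set $W_\varrho$. The map $x-\pi(x-f(x))$ has degree $1$ on large balls. By Lemma 2 it has the same zeros as $f$, and it coincides with $f$ near them. Hence the degree of $f$ on large balls, which is $\operatorname{sign}\det M$, equals $1$. □

**Example 1.** Let $n\geq2$, $q=0$ and $Mx=-x+\tau x_2e_1$, where $e_1$ is the first coordinate vector and $|\tau|<2$. Then $-M$ is strongly monotone, all eigenvalues of $M$ equal $-1$, and (1) fails for the Euclidean norm. Nevertheless, (G) holds whenever $n$ is even and $\tau\ne0$. It fails if $n$ is odd or $\tau=0$. For $n=2$ one can take $\mu(x)=-\langle Sx,x\rangle$, because
$$\det(M-\lambda S)=(1-\lambda)^2(1-\tau^2/4)+\tau^2/4 .$$

**Example 2.** On $H_0^1(0,\pi)$, with scalar product $\int u'v'$, let
$$b(u,v)=\int_0^\pi(u'v'+\tau u'v-\alpha uv),\qquad m^2<\alpha<(m+1)^2,$$
where $m\ge1$ is an integer. Here $M-I$ is compact, so $M\in\mathcal A$. For $\tau=0$ the operator is self-adjoint with simple eigenvalues $1-\alpha/k^2$, and (G) fails. For small $\tau\ne0$ it is invertible and not self-adjoint, and $\beta(M)=m$. Hence an arbitrarily small convection term restores (G) exactly when $m$ is even.

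**Example 3.** The simplest instance of Theorem 3(ii) is $X=\ell^2$, $M=0$ and $q=(1/k)_{k\ge1}$. Take $\mu(x)=\sum_kx_k^2/k^2$, so that $W_0=\{0\}$. For $x\ne0$ the vectors $q$ and $\nabla\mu(x)$ are linearly independent, because $(k)_{k\ge1}\notin\ell^2$. Hence (1) holds with $r=0$.

The bifunction $\Phi(x,y)=\{\langle q,y-x\rangle\}$ satisfies all other assumptions of Theorems 3 and 4 and Corollaries 1–3 of [1], yet (AEP) has no solution. The gap is in [1, Remark 3]: one nonempty bounded level set of a convex function forces the others to be bounded in finite dimensions, but not in general. The proofs in [1] are valid once all level sets of $\mu$ are assumed to be bounded.
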